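# The iterated random functions sampler relaxes as fast as exact hit-and-run on every log-concave density

Claude

*Autonomous unpublished manuscript*

## Abstract

Markovic and Sepehri (2017) introduced a non-reversible Markov chain that chooses a random direction and moves halfway to the first event of a Poisson process. They proved that the target is stationary and left the speed of convergence open. We show that for every log-concave target in dimension $d\ge2$, smooth or truncated, the relaxation time of their chain equals that of exact hit-and-run up to universal constants. This is false for $d=1$. The resulting bounds for convex bodies and for well-conditioned densities match those known for exact hit-and-run. We also compare the two chains from a warm start when there is no spectral gap, and we prove convergence from every point for every continuously differentiable potential.

## 1 Introduction

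Hit-and-run draws a random line through the current point and samples exactly from the target restricted to that line. In practice the exact draw is often replaced by one step of a univariate Markov chain. This preserves stationarity, but it may slow the algorithm down.

The present paper determines the cost of this replacement for the sampler of Markovic and Sepehri (2017), which needs neither a step size nor a rejection step. Their main theorem says that the target is stationary. We prove that if the target is log-concave, $d\ge2$, and $\gamma$ is the spectral gap of exact hit-and-run, then the relaxation time of their chain satisfies
$$\frac1{16\gamma}\le t_{\rm rel}\le\frac C\gamma$$
with a universal constant $C$. The chain is not modified or made lazy. Up to constants, nothing is lost by avoiding the exact draw, and nothing is gained from non-reversibility.

The sampler uses the event times of the bouncy particle sampler (Peters and de With, 2012; Bouchard-Côté et al., 2018), and we know of no earlier convergence rate for it. Much more is known about exact hit-and-run. Lovász and Vempala (2006) treat general log-concave densities, and Ascolani et al. (2024) treat smooth strongly log-concave ones. For convex bodies, following Chen and Eldan (2026), Kook and Vempala (2026) bound the gap in terms of the Poincaré constant. Such bounds are usually transferred to inexact updates by multiplying by the smallest gap of the conditional chains (Qin et al., 2023). That method gives nothing here, because on a convex body the univariate chain has no gap on any line. Our proof instead uses the interaction between different directions.

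We borrow several ideas. Contraction on average is the method of Diaconis and Freedman (1999). Testing against a function with mean zero on each line is the dual certificate viewpoint of Kook and Vempala (2026). The Fourier estimate in Section 4.2 is a form of the velocity averaging lemma of Golse et al. (1988).

### 1.1 Outline of the paper

Section 2 recalls the sampler. Section 3 states the main theorem and derives it from two propositions, which are proved in Sections 4 and 5. Section 6 gives explicit rates and two further convergence theorems, whose proofs are in the appendix.

## 2 Sampler

Let $\pi=e^{-U}$ be a probability density on $\mathbb R^d$. A step from $x$ uses a direction $v$ drawn from the uniform law $\sigma$ on $\mathbb S^{d-1}$ and an independent standard exponential variable $E$. For $U\in C^1(\mathbb R^d)$, set
$$\tau=\inf\Big\{t\ge0:\int_0^t\big(v\cdot\nabla U(x+sv)\big)_+ds\ge E\Big\}.$$
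For log-concave $\pi$ we take $U$ convex and lower semicontinuous, with the value $+\infty$ allowed. The state space $\Omega$ is the interior of $\{U<\infty\}$. As in Section 5.2 of Markovic and Sepehri (2017), set
$$m(x,v)=\min_{s\ge0}U(x+sv),\qquad u=m(x,v)+E,\qquad \tau=\max\{s:U(x+sv)\le u\}.$$
The two definitions agree almost surely when both apply. We call $B=x+\tau v$ the *bounce point*, $[x,B]$ the *flight*, and $u$ its *level*. The next state is $(x+B)/2$, and $P$ denotes the transition operator.

**Example 1 (Uniform distribution).** On $(0,1)$ the chain moves to $x/2$ or $(x+1)/2$. The adjoint of $P$ is the isometry $f\mapsto f(2x\bmod1)$, so a starting density never gets closer to $\pi$ in $L^2$. Laziness does not create a gap: the sum of the first $n$ binary digits has variance $n/4$ and changes by at most one per step. For the uniform law on a convex body, this is the update on every chord.

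We need stationarity for truncated and nonsmooth targets too.

**Lemma 2.** *In both settings, $\pi$ is stationary for $P$.*

**Proof.** By conditioning on the line, we may take $d=1$. For $a<b$ in $\Omega$, put
$$G(a,b)=e^{-U(a)-\int_a^b(U')_+}=e^{-U(b)-\int_a^b(-U')_+}.$$
This is $\pi(a)$ times the probability that a rightward flight from $a$ passes $b$. It is also $\pi(b)$ times the probability that a leftward flight from $b$ passes $a$. Hence, starting from $\pi$ and given $v=\pm1$, the mean change of $\phi\in C_c^1(\mathbb R)$ is $\pm\frac12\iint_{a<b}\phi'(\frac{a+b}2)G(a,b)\,da\,db$. The two contributions cancel. ∎

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. We write $\mathbb B(x,r)$ for a closed ball and $\beta_d$ for the volume of the unit ball. For $d\ge2$, a unit vector $e$ and $0<s\le1$, we use the standard facts
$$cs\le\sigma\{|e\cdot v|\le s/\sqrt d\}\le Cs,\qquad\int(e\cdot v)^2d\sigma=1/d.\tag{1}$$

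## 3 The rate of convergence to the target density

We work in complex $L^2(\pi\otimes\sigma)$ and view $L^2(\pi)$ as the functions that do not depend on $v$. Let $\Pi G(x,v)$ be the mean of $G(\cdot,v)$ under the conditional law of $\pi$ on the line $x+\mathbb Rv$. Let $KG(x,v)$ be its mean after one step of the univariate sampler on that line. Then $\Pi$ is an orthogonal projection, $K$ is a contraction, and $\Pi K=K\Pi=\Pi$. Exact hit-and-run and the sampler are
$$Hf=\int\Pi f\,d\sigma,\qquad Pf=\int Kf\,d\sigma.$$
Write $\tilde f=f-\Pi f$. We have $0\le H\le I$ and $\|\tilde f\|^2=\langle f,(I-H)f\rangle$. Define
$$\gamma=\inf_{\pi f=0}\frac{\|\tilde f\|^2}{\|f\|^2},\qquad t_{\rm rel}=\inf\{n:\|P^nf\|\le\tfrac12\|f\|\text{ whenever }\pi f=0\}.$$

**Theorem 3.** *For every $d\ge2$ and every log-concave density on $\mathbb R^d$,*
$$\frac1{16\gamma}\le t_{\rm rel}\le\frac C\gamma.$$
*In particular, $\chi^2(\mu P^n\,|\,\pi)\le4e^{-c\gamma n}\chi^2(\mu\,|\,\pi)$ for every initial law $\mu$.*

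### 3.1 The local scale

For $x\in\Omega$, let $\|\cdot\|_x$ be the norm with unit ball
$$\mathcal C_x=\{h:\max(U(x+h),U(x-h))\le U(x)+1\}.$$
Let $\delta(x)$ be the inradius of $\mathcal C_x$. There is a unit vector $e_x$ with $\mathcal C_x\subset\{|e_x\cdot h|\le\delta(x)\}$. Put $\varrho(x,v)=1/\|v\|_x$. This is the function $\delta$ of the conditional density on $x+\mathbb Rv$.

If $\|y-x\|_x=s<1$, convexity gives $|U(y)-U(x)|\le s$. Thus $U\le U(y)+1+s$ on $y+(1-s)\mathcal C_x$, and so
$$\mathcal C_y\supset\tfrac{1-s}{1+s}\,\mathcal C_x.\tag{2}$$
It follows that $\delta$, extended by zero outside $\Omega$, is 2-Lipschitz. For $|y|\le1/4$, the map $a\mapsto a+\delta(a)y$ is therefore a bi-Lipschitz bijection of $\Omega$. Its Jacobian $1+y\cdot\nabla\delta$ lies in $[1/2,3/2]$, and it changes $U$ by at most $1/4$. With the notation $f_a(y)=f(a+\delta(a)y)$, we obtain, in every dimension,
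$$c\,\pi f\le\int f_a(y)\,\pi(da)\le C\,\pi f\qquad(f\ge0,\ |y|\le1/4).\tag{3}$$

For a large integer $N$, put $\eta=N^{-16}$. Let $X\sim\pi$, $v\sim\sigma$ and $S\sim\mathrm{Unif}[-\eta,\eta]$ be independent, and define the seminorm
$$\omega_N(f)^2=\mathbb E\,|f(X+S\delta(X)v)-f(X)|^2.$$
By (3), $\omega_N(f)\le C\|f\|$. Write $\partial_hf=f(\cdot+h)-f$, and let $\|\cdot\|_2$ be the Lebesgue $L^2$ norm. If $\chi$ is supported in $\mathbb B(0,1/4)$ and $\|\chi\|_2=1$, then (3) and the Lipschitz property of $\delta$ give
$$\omega_N(f)^2\le C\int\mathbb E\,\|\chi\,\partial_{2Sv}f_a\|_2^2\,\pi(da).\tag{4}$$

### 3.2 Two estimates and the proof of the theorem

The first estimate says that the univariate chains quickly forget any function that is nearly invariant under $H$.

**Proposition 4.** *Let $g\in L^2(\pi)$ and $f=(I-H)g$.*

*(a) If $N\ge Cd$ and $n\ge C\log N$, then $\|K^n\tilde g\|\le C\omega_N(f)+CN^{-1}\|\tilde g\|$.*

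*(b) For all $n\ge0$, $\|K^n\tilde g\|\le C\|f\|+Ce^{-cn}\|\tilde g\|$.*

The second says that the sampler destroys fine oscillations. For a complex number $z$ with $|z|=1$ and a stationary step $(X_0,X_1)$, put
$$\mathcal D_z(f)=\mathbb E|f(X_0)-zf(X_1)|^2=2\,\mathrm{Re}\langle f,(I-zP)f\rangle.$$

**Proposition 5.** *For each $\epsilon\in(0,1/2)$ there is $A$, depending only on $\epsilon$, with the following property. For integers $t\ge A$ and $N\ge Adt$ there is a set $\Delta\subset\Omega$, empty if $\gamma t>A$, such that for all $f$ and $z$,*
$$\omega_N(f)\le A\sqrt{t\,\mathcal D_z(f)}+C\sqrt\epsilon\,\|f\|+C\|1_\Delta f\|.$$

**Proof of Theorem 3.** For the lower bound, take a real $f$ and put $g=\sum_{j<n}P^jf$. Then $\langle f,f-P^nf\rangle=\langle\tilde f,(I-K)g\rangle$ and $\|(I-K)g\|^2\le\mathcal D_1(g)\le4n\|f\|^2$. Hence
$$\|f\|\le\|P^nf\|+2\sqrt n\,\|\tilde f\|.\tag{5}$$
Taking $n=t_{\rm rel}$ gives $\gamma\ge1/(16t_{\rm rel})$.

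For the upper bound, note that $(X_1,v)\sim\pi\otimes\sigma$ when $v$ is an independently oriented direction of the chosen line. Therefore
$$|\langle f,G-zKG\rangle|=\big|\mathbb E\big[(\overline{f(X_1)}-z\overline{f(X_0)})G(X_1,v)\big]\big|\le\sqrt{\mathcal D_z(f)}\,\|G\|.$$
Telescoping gives
$$|\langle f,G\rangle|\le\sqrt{\mathcal D_z(f)}\sum_{j<n}\|K^jG\|+\|f\|\,\|K^nG\|.\tag{6}$$

Take $G=\tilde g$ with $g=\sum_{j<t}H^jf$. Then $(I-H)g=f-H^tf$, $\|\tilde g\|^2\le t\|f\|^2$, and $\langle f,\tilde g\rangle\ge\|f\|(\|f\|-\|H^tf\|)$. Let $n=\lceil C\log N\rceil$. Apply Proposition 4(b) to the sum in (6) and Proposition 4(a) to the last term. This gives
$$\|f\|\le C(\sqrt t+\log N)\sqrt{\mathcal D_z(f)}+C\|H^tf\|+C\omega_N(f)+C\sqrt t\,N^{-1}\|f\|.$$
Now insert Proposition 5. Fix a universal $\epsilon$, and enlarge $A$ if necessary, so that the multiples of $\|f\|$ on the right total at most $\|f\|/2$. We obtain
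$$\|f\|^2\le C(t+\log^2N)\,\mathcal D_z(f)+C\|H^tf\|^2+C\|1_\Delta f\|^2.$$

For an arbitrary $n$, apply this inequality to $f_z=\sum_{j<n}z^jP^jf$ and average over $|z|=1$. Since $(I-zP)f_z=f-z^nP^nf$, the average of $\mathcal D_z(f_z)$ is $2\|f\|^2$. By Parseval's identity,
$$\sum_{j<n}\|P^jf\|^2\le C(t+\log^2N)\|f\|^2+C\sum_{j<n}\big(\|H^tP^jf\|^2+\|1_\Delta P^jf\|^2\big).\tag{7}$$

To absorb the logarithm, let $Z=\Sigma^{-1/2}(X-\mathbb EX)$, where $\Sigma$ is the covariance of $\pi$. For fixed $v$, only one unit-variance component of $Z$ varies along lines of direction $v$. Thus
$$\textstyle\sum_i\|\tilde Z_i\|^2\le1,\tag{8}$$
and so $d\le1/\gamma$.

Suppose $\gamma>0$ and $\pi f=0$. Choose $t=\lceil C/\gamma\rceil$ with $C$ large, and $N=\lceil Adt\rceil$. Then $\Delta$ is empty, $\log^2N\le Ct$, and the terms containing $H^t$ can be absorbed into the left side of (7). Since $\|P^jf\|$ is nonincreasing, $n\|P^nf\|^2\le C\gamma^{-1}\|f\|^2$. This proves the upper bound. The $\chi^2$ bound follows by iterating and taking adjoints. ∎

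## 4 Forgetting along lines

### 4.1 The univariate chain

Let $p=e^{-U}$ be a log-concave density on $\mathbb R$ with distribution function $F$, and put $L=1/\max p$. Call $x$ *$\epsilon$-extreme* if $\min(F(x),1-F(x))<\epsilon$, and *$\epsilon$-central* otherwise. Let $1_\epsilon$ denote multiplication by the indicator of the extreme set.

**Lemma 6.**

*(a) We have $\mathrm{Var}_p\phi\le4L^2\int|\phi'|^2p$. Each interval $\{U\le U(x)+1\}$ has length at least $L/2$. If $x$ is $\epsilon$-central, then $p(x)\ge\epsilon/L$, $\delta(x)\ge\epsilon L/2$, and $\tau\le e^EL/\epsilon$.*

*(b) If $Q$ is the conditional expectation given a partition into $k$ intervals of equal mass, then $\|K^n(Q-\Pi)\|\le Cke^{-cn}$.*

*(c) The operator norm of $K^n1_\epsilon$ is at most $2e^{-cn}+C\sqrt\epsilon$.*

**Proof.** Scale so that $L=1$, and fix a mode.

(a) Since $F$ and $1-F$ are log-concave, $p\ge F$ to the left of the mode and $p\ge1-F$ to its right. Cheeger's inequality gives the variance bound. At distance $s$ beyond a bounce point, convexity gives $U\ge sE/\tau$. For a rightward flight it follows that
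$$1-F(x)\le\tau(1+1/E),\tag{9}$$
and the symmetric bound holds for a leftward flight. Along a flight, $p\ge e^{-E}p(x)$. This gives the upper bound on $\tau$. Together with (9) for $E=1$, it also gives the two lower bounds on lengths.

(b) Fix $E$ and $v=1$. To the left of the mode, $B$ does not depend on $x$. To the right, $B$ is nondecreasing, and $B-x$ is nonincreasing by convexity. So the map $x\mapsto(x+B)/2$ is nondecreasing and 1-Lipschitz, with slope $1/2$ to the left of the mode. The case $v=-1$ is symmetric. Consequently $K$ is stochastically monotone, and driving two copies with the same maps contracts their mean distance by a factor $3/4$.

Start the copies independently from $p$. For any interval $J$ and any $s>0$,
$$\mathrm{Var}_p(K^n1_J)\le\mathbb P\{1_J(X_n)\ne1_J(X_n')\}\le4s+C(3/4)^n/s.$$
Take $s=(3/4)^{n/2}$ and sum over the partition to bound the Hilbert–Schmidt norm.

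(c) By Cauchy–Schwarz and stationarity, a nonnegative kernel dominated by $K^n$ whose rows have mass at most $a$ has norm at most $\sqrt a$. Let $\mathcal T=\{F<\alpha^2\}$ with $\alpha\le1/8$. We split $1_{\mathcal T}K1_{\mathcal T}$ into three parts.

- The leftward moves have norm at most $2^{-1/2}$.
- Consider rightward moves from $x$ with $p(x)\ge\alpha$. The part of $\mathcal T$ to the right of $x$ has density at least $\alpha$, hence length at most $\alpha$. Staying in $\mathcal T$ requires $\tau\le2\alpha$, and then $E\le8\alpha$ by (9). This part has norm at most $\sqrt{8\alpha}$.
- Consider rightward moves from $x$ with $p(x)<\alpha$. Such an $x$ lies to the left of the mode, so $B$ does not depend on $x$ and $p(B)\ge e^{-E}$. At $y=(x+B)/2$, log-concavity gives $p(x)\le\sqrt\alpha\,e^{E/2}p(y)$. Changing variables from $x$ to $y$ bounds the squared norm by $2\sqrt\alpha\,\mathbb Ee^{E/2}=4\sqrt\alpha$.

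For a small universal $\alpha$, the paths that remain in $\mathcal T$ therefore contribute norm at most $e^{-cn}$. From any point outside $\mathcal T$, monotonicity and stationarity bound the probability of being in $\{F<\epsilon\}$ at any given time by $\epsilon/\alpha^2$. The remaining paths that end in $\{F<\epsilon\}$ thus contribute at most $\sqrt\epsilon/\alpha$. The right tail is treated in the same way. ∎

### 4.2 Proof of Proposition 4(a)

Divide each line into $N^{31}$ intervals, or *bins*, of equal conditional mass. Let $Q$ be the corresponding conditional expectation, and take $\epsilon=N^{-2}$. Then
$$\tilde g=(Q-\Pi)\tilde g+1_\epsilon(I-Q)\tilde g+(I-1_\epsilon)(I-Q)g.$$
By Lemma 6, $K^n$ reduces the first two terms to norm $CN^{-1}\|\tilde g\|$. We bound the third term by approximating $g$ by a constant on each central bin.

By Lemma 6(a), a central bin with midpoint $x_0$ has length at most $2N^{-27}\varrho(x_0,v)$. Put $M=N^5$. Call the bin *short* if $\varrho(x_0,v)\le M^2\delta(x_0)$, and *long* otherwise.

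**Short bins.** Use the average of $g$ over $\{x_0+sv:|s|\le\eta\delta(x_0)/4\}$. For every $x$ in the bin, this segment lies in $\{x+sv:|s|\le\eta\delta(x)\}$ and covers at least a fixed fraction of it. By Jensen's inequality, short bins contribute at most $C\omega_N(g)^2$ to the squared norm.

**Long bins.** For $r\ge\delta(x)$, the points with $\|h\|_x\le s$ make up at most a fraction $sd$ of $\mathcal C_x\cap\mathbb B(0,r)$. Indeed, they lie in the slab $|e_x\cdot h|\le s\delta(x)$. By Brunn's theorem, the largest section of the body perpendicular to $e_x$ is the central one. If its area is $a$, the slab contains volume at most $2s\delta(x)a$, while the body contains a double cone of volume $2\delta(x)a/d$.

Let $\Gamma(r)$ be the fraction of $\mathbb B(0,r)$ covered by $\mathcal C_x$. Then
$$\Gamma(kr)\le\frac dk\,\Gamma(r)\quad(k\ge1,\ r\ge\delta(x)),\qquad\sigma\{\varrho(x,\cdot)\ge r\}\le\Gamma(r).\tag{10}$$

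Put $\mathcal A(x,v)=\frac14\big(\mathcal C_x\cap\mathbb B(0,\varrho(x,v)/M)\big)$. On a long bin, use the average of $g$ over
$$x_0+\big\{h\in(1-\tfrac1{2d})\mathcal A(x_0,v):\ \|h\|_{x_0}\ge\tfrac1{20d}\big\}.$$
The last condition removes less than half of the volume. For $x$ in the bin, we have $x-x_0\in8N^{-22}\mathcal A(x_0,v)$, and by (2) the norms at $x$ and $x_0$ agree up to a factor $1+CN^{-27}$. So the averaging set lies in $x+\{h\in\mathcal A(x,v):\|h\|_x\ge\frac1{40d}\}$ and has volume at least $c\,\mathrm{vol}\,\mathcal A(x,v)$. Also $\varrho(x,v)\ge M\delta(x)$.

Long bins therefore contribute at most
$$C\int\pi(dx)\int_{\frac1{40d}\le\|h\|_x\le\frac14}|g(x+h)-g(x)|^2J(x,h)\,dh,$$
where, writing $\varrho=\varrho(x,v)$,
$$J(x,h)=\int\frac{1\{\varrho\ge M\delta(x),\ \varrho\ge4M|h|\}}{\beta_d\,(\varrho/4M)^d\,\Gamma(\varrho/M)}\,d\sigma(v).$$
Split this integral into the ranges $r_i\le\varrho<2r_i$, where $r_i=2^{i+2}M|h|$ and $i\ge0$. By (10), the $i$th range has measure at most $\Gamma(r_i)$, and $\Gamma(r_i)\le(2d/M)\Gamma(\varrho/M)$ wherever the integrand is nonzero. Summing gives $J\le4d/(M\beta_d|h|^d)$.

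In the polar coordinates $h=s\varrho(x,v)v$, the contribution is then at most
$$\frac{Cd^3}M\int_0^{1/4}\mathbb E\,|g(X+s\varrho(X,v)v)-g(X)|^2ds\le CN^{-2}\|\tilde g\|^2.$$
For the last inequality, replace $g$ by $\tilde g$, which has the same increments along each line, and apply (3) on each line.

**Averaging over directions.** We have shown that $\|K^n\tilde g\|\le C\omega_N(g)+CN^{-1}\|\tilde g\|$. Since $g=f+Hg$, it remains to bound $\omega_N(Hg)$.

Use (4) with $\chi^2$ the uniform density on $\mathbb B(0,\frac14-\frac1{4d})$. Fix $a$ and $h=2Sv$. For each direction $v'$, let $\Phi_{v'}$ and $G_{v'}$ be $\Pi g(\cdot,v')$ and $\tilde g(\cdot,v')$ in the coordinates $a+\delta(a)y$. Let $R_{v'}$ average over the translations $sv'$ with $|s|\le1/(8d)$. We have
$$\Phi_{v'}=\Phi_v+G_v-G_{v'},\qquad\partial_h\Phi_v=0,\qquad R_{v'}\Phi_{v'}=\Phi_{v'}.$$
Hence, on the support of $\chi$,
$$\partial_h(Hg)_a=\int R_{v'}\partial_h(G_v-G_{v'})\,d\sigma(v').$$
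The right side uses only values in $\mathbb B(0,1/4)$, so we may set every $G_{v'}$ to zero outside that ball. By (1), the Fourier multiplier of $R_{v'}\partial_h$ has mean square over $v'$ at most
$$C\min(1,\eta|\xi|)^2\,d^{3/2}/|\xi|\le Cd^{3/2}\eta.$$
The two balls have volume ratio at most 4. Cauchy–Schwarz, Plancherel's theorem and (3) now give $\omega_N(Hg)^2\le Cd^{3/2}\eta\|\tilde g\|^2$, which suffices. ∎

### 4.3 Proof of Proposition 4(b)

We remove the dependence on $d$ by passing to random sections. We may assume that $n$ exceeds a large constant. Put $j=\lfloor e^{cn}\rfloor$ with $c$ small, and $k=\min(d,j)\ge2$. If $k=d$, apply part (a) with $N$ a constant multiple of $j$.

Otherwise, let $\mathcal V$ be the span of independent uniform directions $v_1,\dots,v_k$. Given $\mathcal V$, each $v_i$ is uniform on its unit sphere. Let $H_{\mathcal V}$ be hit-and-run with directions in $\mathcal V$. Apply part (a), with the same choice of $N$, to the conditional densities on the translates of $\mathcal V$. Squaring and averaging gives
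$$\|K^n\tilde g\|^2\le C\,\mathbb E\|(I-H_{\mathcal V})g\|^2+Cj^{-2}\|\tilde g\|^2.$$
Now $(I-H_{\mathcal V})g(x)=\mathbb E\big[\frac1k\sum_i\tilde g(x,v_i)\,\big|\,\mathcal V\big]$, and the summands are independent with mean $f(x)$. Therefore $\mathbb E\|(I-H_{\mathcal V})g\|^2\le\|f\|^2+\|\tilde g\|^2/k$. ∎

## 5 Smoothing via nearby bounce points

If $x+B=x'+B'$, then the flights $[x,B]$ and $[x',B']$ lead to the same state. Thus $\mathcal D_z(f)$ controls translations of $f$ by $B-B'$. We show that these translations detect every high frequency, unless the target looks locally like a very thin slab. In that case exact hit-and-run is slow as well.

Fix $\epsilon,t,N$ as in Proposition 5, with $A$ sufficiently large. Constants $C_\epsilon$ depend on $\epsilon$ but not on $A$. Put $r=N^{-3}$, $R=N^3$ and $w=C\epsilon^{-2}$, with $C$ large.

*Normalizing at $x$* means replacing $U$ by $y\mapsto U(x+\delta(x)y)-U(x)$. After normalizing, $U(0)=0$, $U\le1$ on the unit ball, and $U(y)\ge-|y|$ everywhere. Put
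$$\mathcal K=\{y:|y|\le R,\ U(y)\le R\}.$$
Let $\Delta$ be the set of $x$ such that, after normalizing at $x$, some unit vector $e$ satisfies both of the following.

- **(D1)** $\mathcal K\subset\{|e\cdot y|\le w\}$.
- **(D2)** $U(t\sqrt d\,v)\le2$ for at least nine tenths of the directions in the band $\{|e\cdot v|\le1/(2t\sqrt d)\}$.

### 5.1 Thin slabs

**Lemma 7.** *Let $x\in\Delta$ and normalize at $x$. For some $\theta>0$ depending only on $\epsilon$, the target gives mass at most $1/8$ to $\mathcal K\cap\mathbb B(0,\theta t\sqrt d)$. Moreover, $\gamma\le C_\epsilon/t$.*

**Proof.** Let $q$ be a subgradient of $U$ at $0$, so $|q|\le1$, and let $q_\perp$ be its projection on $e^\perp$. By (D2), $t\sqrt d\,q_\perp\cdot v\le5/2$ on nine tenths of the band. By rotational symmetry about $e$, we also have $q_\perp\cdot v\ge c|q_\perp|/\sqrt d$ on a quarter of the band. So $|q_\perp|\le\lambda/2$, where $\lambda=C/t\in[1/N,1]$. By (D1),
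$$U(y)\ge-w-\lambda|y|/2\qquad(|y|\le R).\tag{11}$$

Let $V=U+\lambda|y|$, and let $\mu$ be the probability density proportional to $e^{-V}$. By (11), $V\ge\lambda R/4$ on the sphere of radius $R$. Convexity and (11) then give $V\ge\lambda|y|/4-w$ everywhere. Outside $\mathcal K'=\{|y|\le R/2,\ U\le R/2\}$ we also have $V\ge\lambda R/8-w$. Average these two bounds and use $V\le2$ on the unit ball to get
$$\mu(\mathbb R^d\setminus\mathcal K')\le e^{w+2-\lambda R/16}\,d!\,(8/\lambda)^d\le1/t.\tag{12}$$

The segments $[0,t\sqrt d\,v]$ from (D2) fill a volume of at least $(c/t)\beta_d(t\sqrt d)^d$. On them, $U\le2$ and $V\le C\sqrt d$. Any ball of radius $\theta t\sqrt d$ meets $\mathcal K$ in volume at most $2w\beta_{d-1}(\theta t\sqrt d)^{d-1}$. Since $\beta_{d-1}\le\sqrt d\,\beta_d$, the $\mu$-mass of this intersection is at most $C_\epsilon e^{C\sqrt d}\theta^{d-1}$. By (11), the same bound holds for its target mass if the ball is centered at $0$ and $\theta\le1$. Choose $\theta$ so that this bound is at most $1/8$ for all $d\ge2$. This proves the first claim. With (12), it also shows that every such ball has $\mu$-mass at most $1/4$.

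Let $\zeta\sim\mathcal N(0,4(\theta^2t^2d)^{-1}I)$, and let $Y,Y'$ be independent with law $\mu$. The characteristic function of $\mu$ satisfies
$$\mathbb E|\hat\mu(\zeta)|^2=\mathbb E\,e^{-2|Y-Y'|^2/(\theta^2t^2d)}\le\tfrac14+e^{-2}<0.4.$$
By Markov's inequality, some $\zeta$ has $|\zeta|\le C_\epsilon/t$ and $|\hat\mu(\zeta)|^2\le1/2$.

Put $\phi=e^{-\lambda|y|/2}$, so that $\phi^2\pi$ is proportional to $\mu$. Choose $a,b\in\mathbb C$ with $|a|^2+|b|^2=1$ such that $\psi=\phi\,(a+be^{i\zeta\cdot y})$ has $\pi\psi=0$. Then
$$\|\psi\|^2\ge\|\phi\|^2/4,\qquad|\psi|\le2\phi,\qquad|\nabla\psi|\le C_\epsilon\phi/t.$$

Call a line *steep* if $|e\cdot v|\ge1/(t\sqrt d)$ and its conditional density has $L\le4w/|e\cdot v|$. For a line through a point $y\in\mathcal K'$, the first condition implies the second. To see this, consider the segment of the line on which $U\le U(y)+1$. Its part within distance $R/2$ of $y$ lies in $\mathcal K$, so it has length at most $2w/|e\cdot v|<R/2$. That part is therefore the whole segment, and Lemma 6(a) applies.

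Recall that $\|\tilde\psi\|^2$ is the mean conditional variance of $\psi$ on a line. By (1) and (12), lines that are not steep contribute at most $C\|\phi\|^2/t$ to it. By Lemma 6(a), steep lines contribute at most
$$64w^2\int\pi(dy)\int_{|e\cdot v|\ge1/(t\sqrt d)}\frac{|v\cdot\nabla\psi|^2}{(e\cdot v)^2}\,d\sigma.$$
By (1), the integral of $(e\cdot v)^{-2}$ over this range is at most $Ctd$. By symmetry about $e$, the inner integral is then at most $(1+Ctd/(d-1))|\nabla\psi|^2$. Altogether, $\|\tilde\psi\|^2\le C_\epsilon\|\psi\|^2/t$. ∎

### 5.2 A pair of bounce points

Let $W$ be the set of points that are $\epsilon$-extreme on at least half of the lines through them.

**Lemma 8.** *Normalize at a point outside $W\cup\Delta$. There are random points $B,B'$ and an event $\mathcal G$ with the following properties.*

*(a) On $\mathcal G$, $|B-B'|\le17N^{-7}$.*

*(b) For every $|x|\le4r$, the laws of $B$ and $B'$, restricted to $\mathcal G$, are at most $C$ times the law of the bounce point from $x$.*

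*(c) If $|\xi|\ge N^{14}/2$, then $\mathbb E\big[1_{\mathcal G}|e^{i\xi\cdot(B-B')}-1|^2\big]\ge c/t$.*

**Proof.** *Moving the starting point.* Let $dS_u$ be surface measure on the boundary of the convex body $\{U\le u\}$, and let $\nu$ be its outer normal. Given $v$, the level has density $e^{m-u}$ on $u>m$. By the solid angle formula, the level and bounce point from $x$ have joint density
$$k_x(u,b)=\exp\Big(\min_{[x,b]}U-u\Big)\frac{(\nu\cdot(b-x))_+}{d\beta_d\,|b-x|^d}$$
with respect to $du\,dS_u(b)$.

Call a flight $[x_1,b]$ *regular* if $|x_1|\le4r$, $\tau\le2N$ and $1/2\le E\le3$. We claim that for such a flight,
$$k_{x_1}(u,b)\le Ck_{x_2}(u,b)\qquad\text{for all }|x_2|\le4r.\tag{13}$$
The minimum $m$ of $U$ on the flight lies in $[-2N-1,1]$. Shrink $\mathbb B(x_1,1/2)$ by the factor $1/(8N)$ towards a point where this minimum is attained. By convexity,
$$U\le m+\tfrac12\ \text{ on a ball of radius }\tfrac1{16N}\text{ centered on the flight}.\tag{14}$$
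Hence $\nu\cdot(b-x_1)\ge1/(16N)$. Since $|x_1-x_2|\le8N^{-3}$ and $d\le N$, the fraction in $k_x$ changes by a bounded factor.

For the exponential factor, put $x_3=x_1+(x_1-x_2)/(16r)$, which lies in the unit ball. For $s\in[0,1]$, put $y_i=(1-s)x_i+sb$. Then $(1+16r)y_1=y_2+16ry_3$ and $U(y_3)\le4$. Thus $U(y_2)\ge(1+16r)m-64r\ge m-1$, which proves (13).

*Construction.* Let $B$ be the bounce point from $0$, with direction $v$ and level $u$. Put $\mathcal G=\{\tau\le N,\ 1\le E\le2\}$. The function
$$\tau(x,u')=\sup\{s\in\mathbb R:U(x+sv)\le u'\}$$
is jointly concave. On $\mathcal G$, (14) shows that it is nonnegative within distance $1/(16N)$ of $(0,u)$. On that ball, concavity gives
$$|\tau(x,u')-\tau(0,u)|\le16N^2|(x,u'-u)|.$$
Independently, draw $\zeta$ uniformly from the sphere of radius $N^{-9}$ in $\mathbb R^{d+1}$, and $S'$ uniformly from $[-1,1]$. Set
$$(x',u')=(0,u)+S'\zeta,\qquad B'=x'+\tau(x',u')v$$
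on $\mathcal G$, and $B'=B$ elsewhere. Part (a) follows.

On $\mathcal G$, the convex function $m(\cdot,v)$ is at most $1$ on the unit ball and at least $-N$ at $0$. So $|m(x',v)-m(0,v)|\le(N+1)N^{-9}$. Thus $[x',B']$ is a regular flight with $E'=u'-m(x',v)$. Given $(S',\zeta,v)$, the variable $E'$ is a translate of $E$, so on $\mathcal G$ its density is at most $e^3$ times the exponential density. Part (b) now follows from (13).

*Flights that stop early.* Given $\xi$, let $e=\pm\xi/|\xi|$, with the sign chosen so that $e\cdot v>0$. Say that the flight *stops early* if $\mathcal G$ holds and
$$e\cdot B\le\max_{y\in\mathcal K}e\cdot y-\tfrac12.$$
We claim that this has probability at least $c/t$. One of (D1) and (D2) fails for $\xi/|\xi|$.

- Suppose (D2) fails. For a tenth of the band and every $E\in[1,2]$, we have $\tau<t\sqrt d$, and hence $|e\cdot B|\le1/2$. These flights stop early because $\mathcal K$ contains the unit ball. The band has measure at least $c/t$.
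- Suppose (D1) fails. The origin is $\epsilon$-central for a symmetric set of directions of measure at least $1/2$. By (1), a symmetric subset of measure at least $1/4$ also has $|e_0\cdot v|\ge c/\sqrt d$ and $|e\cdot v|\le3/\sqrt d$, where $e_0$ is the vector of Section 3.1. For these directions $\varrho(0,v)\le C\sqrt d$. For $E\le2$, Lemma 6(a) gives $\tau\le C\sqrt d/\epsilon^2\le N$ and $|e\cdot B|\le w-1$. Half of these directions point to a side on which $\mathcal K$ extends beyond $w$, and their flights stop early when $E\in[1,2]$.

*Oscillation.* For a flight that stops early, the function $\Psi(x,u')=e\cdot x+\tau(x,u')\,e\cdot v$ is concave. It satisfies $\Psi(0,u)=e\cdot B$, and $\Psi(y,R)\ge e\cdot y$ for $y\in\mathcal K$. Any supergradient at $(0,u)$ therefore has norm at least $1/(6R)$.

With probability at least $1/2$ over $\zeta$, the concave phase $\psi(s)=|\xi|\Psi((0,u)+s\zeta)$ thus has a supergradient at $0$ of absolute value at least $cN^2/\sqrt d\ge10$. On one of $[-1,0]$ and $[0,1]$, the derivative $\psi'$ is then monotone with $|\psi'|\ge10$. By van der Corput's first derivative test, $|\int e^{i\psi}|\le4/10$ on that interval. So the mean of $|e^{i(\psi(S')-\psi(0))}-1|^2$ is at least $1/2$. This proves (c). ∎

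### 5.3 Proof of Proposition 5

Lemma 7 shows that $\Delta$ is empty if $\gamma t>A$. To control $W$, apply (6) to $G=1_\epsilon f$ with $n=\lceil C\log(1/\epsilon)\rceil$. Lemma 6(c) gives
$$\|1_Wf\|\le\sqrt2\,\|1_\epsilon f\|\le C_\epsilon\sqrt{\mathcal D_z(f)}+C\sqrt\epsilon\,\|f\|.\tag{15}$$

Let $\chi$ be the multiple of $(1-|y|/r)_+$ with $\|\chi\|_2=1$, and put $\chi^\#=\sup_{|h|\le N^{-6}}|\partial_h\chi|$. The Lipschitz constant of $\chi$ is at most $Cdr^{-1}(\beta_dr^d)^{-1/2}$, so $\|\chi^\#\|_2\le CN^{-2}$. For $|h|\le N^{-6}$,
$$\|\partial_h(\chi f_a)-\chi\,\partial_hf_a\|_2\le\|\chi^\#f_a\|_2.\tag{16}$$
Using the unitary Fourier transform, put $\mathcal I(a)=\int_{|\xi|\ge N^{14}}|\widehat{\chi f_a}|^2d\xi$. By (3), (4), (16) and Plancherel's theorem,
$$\omega_N(f)^2\le C\int\mathcal I\,d\pi+CN^{-4}\|f\|^2.\tag{17}$$

If $\mathbb B(a,r\delta(a))\subset W\cup\Delta$, then $\mathcal I(a)\le\|\chi\,(1_{W\cup\Delta}f)_a\|_2^2$.

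Otherwise, apply Lemma 8 at a point of this ball outside $W\cup\Delta$, and express $B,B'$ in the original coordinates. The scale $\delta$ at that point is within a factor $1\pm2r$ of $\delta(a)$. So $h=(B-B')/\delta(a)$ satisfies $|h|\le N^{-6}$ on $\mathcal G$, and Lemma 8(b) applies throughout $\mathbb B(a,2r\delta(a))$. For $x'=x+B-B'$,
$$|f(x')-f(x)|\le\big|f(x)-zf(\tfrac{x+B}2)\big|+\big|f(x')-zf(\tfrac{x'+B'}2)\big|.$$
Square this inequality and integrate against $\chi(y)^2dy$, where $x=a+\delta(a)y$. In the second term, change variables from $x$ to $x'$ with $B,B'$ fixed, and only then take expectations. With $D(x)=\int|f(x)-zf(y)|^2P(x,dy)$, Lemma 8(b) gives
$$\mathbb E\big[1_{\mathcal G}\|\chi\,\partial_hf_a\|_2^2\big]\le C\int(\chi+\chi^\#)^2D_a\,dy.$$
By Lemma 8(c), (16) and Plancherel's theorem,
$$\mathcal I(a)\le Ct\int(\chi+\chi^\#)^2D_a\,dy+Ct\,\|\chi^\#f_a\|_2^2.$$

Integrating over $a$ in both cases and using (3) yields
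$$\int\mathcal I\,d\pi\le Ct\,\mathcal D_z(f)+CtN^{-4}\|f\|^2+C\|1_{W\cup\Delta}f\|^2.$$
Together with (15) and (17), this proves the proposition. ∎

## 6 Explicit rates and other starting laws

Kook and Vempala (2026, Theorem 1.1) prove that $\gamma\ge c/(d^2C_{\rm PI})$ for the uniform law on a convex body containing a unit ball, where $C_{\rm PI}$ is its Poincaré constant. For smooth strongly convex $U$ with condition number $\kappa$, Ascolani et al. (2024, Theorem 8.1) show that $H$ contracts relative entropy by the factor $1-1/(\kappa d)$. Linearizing at $\pi$ gives $\gamma\ge1/(2\kappa d)$. Theorem 3 transfers both results.

**Corollary 9.** *For $d\ge2$, we have $t_{\rm rel}\le Cd^2C_{\rm PI}$ in the first setting and $t_{\rm rel}\le C\kappa d$ in the second.*

The next result does not require a spectral gap. For $Q\in\{P,H\}$, let $T_Q(s)$ be the least $n$ such that $\|Q^nf\|\le s$ for all real $f$ with $\pi f=0$ and $|f|\le1$. After $T_Q(s)$ steps, an initial law $\mu\le M\pi$ is within $s\sqrt M$ of $\pi$ in total variation.

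**Theorem 10.** *For every log-concave density in dimension $d\ge2$ and every $0<s\le c$,*
$$T_P(Cs)\le C\,T_H(s)\log^2(1/s),\qquad T_H(2s)\le C\,T_P(s)\log(1/s).$$

Thus warm-start bounds for exact hit-and-run transfer with no loss in the dimension. This covers the truncated densities that Markovic and Sepehri (2017) sample in selective inference, under both Gaussian and Laplace randomization.

Finally, stationarity can be strengthened to convergence without any convexity.

**Theorem 11.** *If $d\ge1$ and $U\in C^1(\mathbb R^d)$, then $P^n(x,\cdot)\to\pi$ in total variation for every $x$. In particular, $\pi$ is the only stationary law.*

## 7 Conclusion

On log-concave targets in dimension at least two, moving halfway to the bounce point is as effective, up to a universal constant, as sampling the line exactly. Any improvement in the spectral gap of hit-and-run therefore applies to this sampler as well. Our bounds count steps, each of which requires a line minimization and the solution of one scalar equation. We have not optimized the constants. Upper bounds on the relaxation time for targets that are not log-concave remain open.

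## Appendix A Proofs

**Proof of Theorem 10.** Let $\pi f=0$ and $|f|\le1$. With $n=T_P(s)$, inequality (5) gives $\|f\|^2\le2s^2+8n(\|f\|^2-\|Hf\|^2)$. Equivalently,
$$\|Hf\|^2-2s^2\le\big(1-\tfrac1{8n}\big)\big(\|f\|^2-2s^2\big).$$
Iterating proves the second claim.

For the first claim, put $T=T_H(s)$ and assume $\mathbb EX=0$. Let $\lambda_-^2$ and $\lambda_+^2$ be the smallest and largest eigenvalues of $\Sigma$. We use three standard facts about log-concave laws. The first two are in Lovász and Vempala (2007, Section 5), and the third is in Bobkov and Madiman (2011).

- A univariate marginal with standard deviation $\lambda$ has density at most $1/\lambda$, and mass at least $1/e$ on each side of its mean.
- For $a>1$, $\mathbb P\{|X|>a(\mathbb E|X|^2)^{1/2}\}\le e^{1-a}$.
- $\mathbb EU(X)\le\min U+d$.

*Two lower bounds on $T$.* Truncating a standardized linear function at a large universal level and centering it gives a function $\psi$ with $|\psi|\le C$ and $\|\psi\|^2\ge2/3$. Truncation does not increase $\|\tilde\psi\|$. By (8), we can arrange $\|\tilde\psi\|^2\le1/d$. Jensen's inequality for the spectral measure gives $Cs\ge\langle\psi,H^T\psi\rangle\ge\frac23(1-\frac3{2d})^T$. Hence $T\ge cd\log(1/s)$.

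Next, use eigencoordinates of $\Sigma$ in which $x_1$ has variance $\lambda_+^2$ and $x_d$ has variance $\lambda_-^2$, and build $\psi$ from $x_1/\lambda_+$. On lines of direction $v$, the mean conditional variance of $x_1$ is at most $\lambda_-^2v_1^2/v_d^2$. Since $v_1/v_d$ is standard Cauchy,
$$\|\tilde\psi\|^2\le\int\min\Big(1,\frac{\lambda_-^2v_1^2}{\lambda_+^2v_d^2}\Big)d\sigma\le C\frac{\lambda_-}{\lambda_+}.$$
Also $\|\psi\|^2\le\langle\psi,H^T\psi\rangle+T\|\tilde\psi\|^2$. Hence $\lambda_+\le CT\lambda_-$.

*The scale at a typical point.* The convex set $\{U\le\min U+10d\}$ has mass at least $0.9$. By separation and the first fact above, it contains $\mathbb B(0,\lambda_-/4)$. For $\alpha\le1/(20d)$ and $y=x/(1-\alpha)$, convexity gives $U\le U(y)+10\alpha d$ on $\mathbb B(x,\alpha\lambda_-/4)$.

The ratio $\pi(y)/\pi(x)$ is thus at most $e^{10\alpha d}$, and its mean under $\pi$ is $(1-\alpha)^d$. So it is at least $e^{-1/2}$ outside a set of mass $C\alpha d$, and then $\delta(x)\ge\alpha\lambda_-/4$. Consequently, outside a set of mass $s^2$,
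$$\delta(x)\ge cs^2\lambda_-/d,\qquad|x|\le C\lambda_+\sqrt d\,\log(1/s).\tag{18}$$

*The mass of $\Delta$.* Take $t=\lceil CT\log(1/s)\rceil$ and then $N=\lceil C(dT/s)^2\rceil$, with large constants. Let $x$ satisfy (18). The set $\{|y|\le2\lambda_+\sqrt d,\ U\le\min U+10d\}$ has mass greater than $1/2$ and lies within distance $\rho=C\lambda_+\sqrt d\log(1/s)$ of $x$. Since $\rho/\delta(x)\le R$, it lies in $\mathcal K$ after normalizing at $x$.

If $x\in\Delta$, then (D1) and the bound on marginal densities force $\delta(x)\ge\lambda_-/(4w)$. But then $\rho/\delta(x)\le\theta t\sqrt d$, which contradicts Lemma 7. So $\pi(\Delta)\le s^2$.

Since $T\ge cd\log(1/s)$, we have $\log^2N\le Ct$. Inequality (7) now gives $\|P^nf\|^2\le\frac12\|f\|^2+Cs^2$ for $n=\lceil Ct\rceil$. Iterating $C\log(1/s)$ times proves the claim. ∎

**Proof of Theorem 11.** Fix $x$. Integrability of $\pi$ in polar coordinates shows that $U$ is unbounded above on almost every ray from $x$. Hence $\tau<\infty$ almost surely. With $v=(b-x)/|b-x|$, the bounce point has density
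$$\frac{(v\cdot\nabla U(b))_+}{d\beta_d\,|b-x|^{d-1}}\exp\Big(-\int_0^{|b-x|}(v\cdot\nabla U(x+sv))_+ds\Big).$$
This is jointly continuous for $b\ne x$. By Scheffé's lemma, $x\mapsto P(x,\cdot)$ is continuous in total variation.

Let $\mathcal A$ be a tail event of the stationary chain, and write $\mathbb P(\mathcal A\mid X_0,\dots,X_n)=h_n(X_n)$. Since $h_n=Ph_{n+1}$ almost everywhere, the functions $h_n$ have equicontinuous versions. Martingale convergence gives $\pi(h_n(1-h_n))\to0$. By the Arzelà–Ascoli theorem, a subsequence converges to a continuous function, which takes values in $\{0,1\}$ and is therefore constant. Hence $\mathbb P(\mathcal A)\in\{0,1\}$.

For any probability density $g$ with respect to $\pi$, reverse martingale convergence now gives
$$\mathbb E[g(X_0)\mid X_n]=\mathbb E[g(X_0)\mid X_n,X_{n+1},\dots]\to1\quad\text{in }L^1.$$
This says that $(g\pi)P^n\to\pi$ in total variation. Take $g\pi=P(x,\cdot)$. ∎
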